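# Diagonal Metrics Alone Give the Proximal Gradient Method the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the proximal gradient method can gain from diagonal metrics that depend on the problem instance and the iteration. For a least-squares term plus an arbitrary separable convex function, we prove that such metrics alone, with no inertial term in the update, give the $N$th iterate an objective gap of $O(N^{-2})$. The bound is dimension-free and holds for every matrix. It cannot be improved even if the metrics are chosen with knowledge of the solution.

The metrics can be computed beforehand from $N$ gradients. For generic initial points, they can also be chosen during the run with no extra gradient evaluation. The proof rests on a steering theorem: the method can match the objective value of any prescribed point up to $O(N^{-2})$, although each coordinate moves only in its current descent direction.

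We also show that the spectral condition used to certify learned metrics forces the worst-case rate $\Theta(N^{-1})$, however the metrics are trained.

## 1 Introduction

Many problems in imaging and statistics take the form

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f(x)+g(x),\qquad f(x):=\tfrac12\|Ax-b\|^2,\qquad g(x):=\sum_{i=1}^d g_i(x_i),\tag{1}
$$

where each $g_i$ is proper, lower semicontinuous, and convex. Examples include the lasso, wavelet-based deblurring and inpainting, box-constrained quadratic programming, and the dual of anisotropic total variation denoising. The proximal gradient (PG) method solves (1) at the rate $O(N^{-1})$. An inertial term improves this to $O(N^{-2})$, as in FISTA (Nesterov, 1983; Beck & Teboulle, 2009).

A different remedy keeps the PG update and changes its metric. In the learned variable metric (LVM) framework of Suzuki & Ono (2026), a network produces diagonal metrics adapted to the instance and the iteration, and a spectral rescaling guarantees convergence. LVM is much faster than PG in their experiments, but FISTA overtakes it at the tightest tolerance. Their theory gives no rate. It therefore leaves open whether the limitation comes from the training, the rescaling, or diagonal metrics themselves.

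**Table 1.** Worst-case objective gap of PG on (1) after $N$ iterations, where $\|A\|^2\le\beta$.

| Metrics | Gap | Reference |
|---|---|---|
| Scalar, silver schedule | $O(N^{-1.27})$ | Bok & Altschuler (2025) |
| Diagonal, under the spectral condition | $\Theta(N^{-1})$ | Theorem 4.1 (c) |
| Diagonal, fixed over the iterations | $\Theta(N^{-1})$ | Theorem 4.1 (d) |
| Scalar or instance-independent, entries at most $N/\beta$ | $\Omega(N^{-3/2})$ | Theorem 4.1 (e) |
| **Diagonal, entries at most $N/\beta$** | $\boldsymbol{\Theta(N^{-2})}$ | **Theorems 3.3 and 4.1 (a)** |

### 1.1 Related Work

**Acceleration by Stepsizes.** For $g=0$, Chebyshev stepsizes attain the optimal rate (Young, 1953; Agarwal et al., 2021). Their analysis writes the error as a polynomial in $A^*A$, which is not possible once a nonlinear proximity operator is present. The silver schedule attains the exponent $\log_2(1+\sqrt2)\approx1.27$ for smooth convex functions (Altschuler & Parrilo, 2025) and for composite ones (Bok & Altschuler, 2025).

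On smooth convex functions, predetermined schedules cannot reach the exponent 2 (Ma & Chen, 2026), and the silver exponent is optimal among them (Ye & Liu, 2026; Jeong & Hong, 2026). Adaptive scalar stepsizes can exceed the silver exponent (arXiv:2612.38130). Our class is narrower in the smooth term and allows any separable nonsmooth term.

**Diagonal and Learned Metrics.** Variable metric theory gives conditions for convergence (Combettes & Vũ, 2014), which LVM enforces by construction. Kunstner et al. (2023) compete with the best fixed diagonal metric at the unaccelerated rate. Successive over-relaxation can be read as a sequence of diagonal metrics, and it accelerates for consistently ordered linear systems (Young, 1954). Cautious optimizers (Liang et al., 2024) discard the coordinates of an update that disagree in sign with the negative gradient. A diagonal metric imposes the same restriction when $g=0$.

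**Proof Techniques.** Our averaging estimate uses the weights and the type of recursion familiar from the conditional gradient method (Frank & Wolfe, 1956; Jaggi, 2013). The lower bounds use the chain quadratic of Nesterov (2004), the extremal property of Chebyshev polynomials, and the principle that a small decrease implies a small displacement (e.g., Jin et al., 2018).

### 1.2 Contributions

We study the following question. *How fast is PG when its diagonal metrics are chosen as well as possible?* Our contributions are as follows.

- We prove a steering theorem. Given any point $y$, an explicit rule for the metrics reaches $F(y)+O(\beta\|x_0-y\|^2/N^2)$ in $N$ iterations (Section 3.1).
- We deduce that PG attains the rate of FISTA on every instance of (1), with convergent iterates. For generic initial points, this requires only the gradients that PG already evaluates (Section 3.2).
- We prove matching lower bounds, which determine the optimal rate under every cap on the entries of the metrics. We also show what is lost by imposing the spectral condition or by removing any one kind of adaptation (Section 4).

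To the best of our knowledge, this is the first $O(N^{-2})$ guarantee for PG without an inertial term that covers all problems of the form (1). It is a result on the power of metrics rather than a faster solver, since our constructive rules carry out FISTA's arithmetic internally.

## 2 Preliminaries

Fix $\beta>0$. An *instance* consists of a problem (1) in any dimension, with $\|A\|^2\le\beta$ and a nonempty solution set, together with a point $x_0\in\operatorname{dom}g$. We write $F^\star$ for the minimum, $x^\star$ for the solution nearest to $x_0$, and $R:=\|x_0-x^\star\|$. For a positive definite $U$, we set $\|x\|_U^2:=\langle x\mid Ux\rangle$.

The *box* $[x,y]$ is the set of points whose $i$th coordinate lies between $x_i$ and $y_i$ for every $i$. By separability, $x,y\in\operatorname{dom}g$ implies $[x,y]\subset\operatorname{dom}g$.

### 2.1 PG on Diagonal Metrics

With $P_n=\operatorname{Diag}(p_{n,1},\dots,p_{n,d})\succeq0$, the update is

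$$
x_{n+1,i}=\operatorname{prox}_{p_{n,i}g_i}\bigl(x_{n,i}-p_{n,i}\nabla_if(x_n)\bigr).\tag{2}
$$

A zero entry leaves its coordinate unchanged (see Remark 3.4). The rescaling in LVM ensures the *spectral condition*

$$
(\forall n)\qquad\|AP_n^{1/2}\|^2\le2\rho\tag{3}
$$

with a margin $\rho<1$. For $P_n=\beta^{-1}\mathrm{Id}$, the objective is nonincreasing, its gap is at most $\beta R^2/(2n)$, and the iterates converge to a solution (Beck & Teboulle, 2009; Bauschke & Combettes, 2017).

For $\tau>0$, set $T_\tau x:=\operatorname{prox}_{\tau g}(x-\tau\nabla f(x))$. The next lemma describes what one iteration can do. It is proved in Appendix A.

**Lemma 2.1.** *Let $x\in\operatorname{dom}g$. Every point of $[x,T_\tau x]$ is obtained from $x$ by one update (2) with a diagonal metric $0\preceq P\preceq\tau\mathrm{Id}$.*

Each coordinate can therefore advance by a chosen amount, but its direction is imposed by the current gradient. Even when the solution is known, most coordinates may be unable to move toward it.

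## 3 Acceleration by Diagonal Metrics

### 3.1 Metric Sequences from a Target

Fix a *target* $y\in\operatorname{dom}g$. The *clipped step toward $y$* maps $x$ to the projection of $T_\tau x$ onto $[x,y]$. Its $i$th coordinate is the median of $x_i$, $y_i$, and $(T_\tau x)_i$. By Lemma 2.1, it is a PG iteration.

Repeating this step does not accelerate. On the chain quadratic with large $\tau$, it moves one coordinate at a time to the target and leaves a gap of order $\beta R^2/N$. However, an average of these iterates is much better than the iterates themselves.

**Proposition 3.1.** *Let $u_0,y\in\operatorname{dom}g$, and let $u_1,\dots,u_m$ be generated from $u_0$ by $m\ge1$ clipped steps toward $y$. Set*

$$
\bar u:=\frac{2}{m(m+1)}\sum_{k=1}^m k\,u_k.\tag{4}
$$

*Then the following hold.*

(a) $\displaystyle F(\bar u)\le F(y)+\frac{2\max\{\beta,m/\tau\}}{m(m+1)}\|u_0-y\|^2.$

(b) $\min\{\|u_m-y\|^2,\|u_m-\bar u\|^2\}\le\tfrac12\|u_0-y\|^2.$

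In general, PG cannot jump to $\bar u$. By (a), however, $\bar u$ is almost as good a target as $y$. By (b), the squared distance to one of these two targets has been halved. The next round can therefore be shorter.

**Steering procedure.** Given a real number $M\ge1$, perform the following round for $j=0,1,\dots$.

1. Take $m_j:=\lfloor(4/5)^jM\rfloor$ clipped steps toward the current target.
2. If $m_j=1$, stop.
3. Form the average (4) of this round. If it is closer to the current iterate than the target is, make it the new target.

**Theorem 3.2 (Steering).** *Let $x_0,y\in\operatorname{dom}g$, let $\tau>0$, and let $M\ge1$. The steering procedure with initial target $y$ stops after $n\le5M$ iterations of (2), with $0\preceq P_k\preceq\tau\mathrm{Id}$. Its iterates stay in $[x_0,y]$, and*

$$
F(x_n)\le F(y)+19\max\Bigl\{\frac{\beta}{M^2},\frac1{\tau M}\Bigr\}\|x_0-y\|^2.
$$

The procedure uses gradients only at its own iterates. Both results are proved in Appendix A.

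### 3.2 The Optimal Rate with a Convergence Guarantee

We call coordinate $i$ *stationary* at $x$ if $0\in\nabla_if(x)+\partial g_i(x_i)$. The following main result is proved in Appendix B.

**Theorem 3.3.** *Let $N\ge10$. For every instance, there are diagonal metrics $0\preceq P_n\preceq(N/\beta)\mathrm{Id}$ such that the sequence (2) converges to a solution and*

$$
(\forall n\ge N)\qquad F(x_n)-F^\star\le\frac{C\beta R^2}{N^2}.\tag{5}
$$

*More precisely, the following hold.*

(a) *Such metrics exist with $C=475$.*

(b) *With $C=1902$, they are produced by a rule that makes $N$ gradient evaluations before the first iteration and no extra evaluation afterwards.*

(c) *Suppose that no coordinate is stationary at $x_0$. With $C=12000$, they are produced by a rule that computes $P_n$ only from $\beta$, $N$, $g$, and the pairs $(x_k,\nabla f(x_k))$, $k\le n$.*

If $A$ has no zero column, the hypothesis of (c) holds for almost every $x_0\in\operatorname{dom}g$. Indeed, $F$ is then strictly convex in each coordinate. The set where coordinate $i$ is stationary thus meets each line in direction $i$ at most once, and it is null by Fubini's theorem.

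**Remark 3.4 (Positive metrics).** The update (2) is jointly continuous in $x_n\in\operatorname{dom}g$ and $P_n\succeq0$. Also, $F$ is continuous relative to $\operatorname{dom}g$, since each $g_i$ is a lower semicontinuous convex function of one variable. The zero entries in (a) can therefore be made positive at an arbitrarily small cost in (5).

**Remark 3.5 (Two consequences).** Let $D\succeq A^*A$ be diagonal and positive definite. Applying (a) in the variable $D^{1/2}x$ gives the bound $475\|x_0-x^\star\|_D^2/N^2$. Metrics alone thus match, up to a constant, the guarantee of FISTA with its best diagonal preconditioner.

Next, suppose that $F-F^\star$ is at least $\mu/2$ times the squared distance to the solution set, with $0<\mu\le\beta$. Steering toward the nearest solution with $M=9\sqrt{\beta/\mu}$ and $\tau=M/\beta$ halves the gap. Hence $O(\sqrt{\beta/\mu}\log(1/\varepsilon))$ iterations give relative accuracy $\varepsilon$.

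## 4 Limits of Learned Metrics

In the following lower bounds, the instance is fixed first and the metrics may depend on it arbitrarily. They therefore apply to every generator and every training method. The proofs are given in Appendix C.

**Theorem 4.1.** *Let $N\ge1$. For each class below, there is an instance with $R>0$ on which every metric sequence in the class satisfies $F(x_N)-F^\star\ge cR^2$.*

(a) *All diagonal metrics, with $c=\beta/(8(N+1)^2)$.*

(b) *Diagonal metrics with $P_n\preceq\tau\mathrm{Id}$, with $c=1/(4\tau N)$.*

(c) *Diagonal metrics satisfying (3) with $\rho\le1$, with $c=\beta/(32N)$.*

(d) *Diagonal metrics that are fixed over the iterations, with $c=\beta/(80N)$.*

(e) *Scalar metrics with $P_n\preceq\tau\mathrm{Id}$, where $1\le\beta\tau\le N$, with $c=\beta/(96(2N+1)\sqrt{\beta\tau})$.*

*Moreover, for diagonal metrics under the cap in (e) that are chosen independently of the instance, some instance satisfies the bound in (e).*

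Combining (a) and (b) with Theorem 3.2 for $y=x^\star$ and $M=N/5$ gives the exact order.

**Corollary 4.2.** *For $N\ge5$ and $\tau>0$, up to absolute constants,*

$$
\sup_{\text{instances},\,R>0}\ \ \inf_{\substack{P_n\text{ diagonal}\\0\preceq P_n\preceq\tau\mathrm{Id}}}\frac{F(x_N)-F^\star}{R^2}\ \asymp\ \frac{\beta}{N^2}+\frac1{\tau N}.
$$

Suppose that entries may be $\Gamma$ times the standard stepsize, with $1\le\Gamma\le N$. Metrics adapted to the instance, the coordinate, and the iteration then improve the worst-case gap by a factor of order $\Gamma$. Without the adaptation to the instance or to the coordinate, the factor is $O(\sqrt\Gamma)$. Without variation over the iterations, it is $O(1)$.

Under the spectral condition, the value of this variation is limited on every individual instance as well.

**Proposition 4.3.** *Let positive diagonal metrics $P_0,\dots,P_{N-1}$ satisfy (3) with $\rho<1$. Let $\{x'_k\}$ be generated from $x_0$ by PG with the fixed metric $Q:=\frac1{2N}\sum_{n<N}P_n$. Then, for every $K\ge1$,*

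$$
F(x'_K)\le F(x_N)+\frac{N}{(1-\rho)K}\bigl(F(x_0)-F(x_N)\bigr).
$$

One metric therefore recovers any fixed fraction below one of the decrease achieved by the whole sequence, in $O(N/(1-\rho))$ iterations.

## 5 Conclusion

Diagonal metrics can replace the inertial term for all problems of the form (1). Their optimal worst-case rate is $\Theta(N^{-2})$, and it drops to $\Theta(N^{-1})$ under the spectral condition. The obstacle to a faster rate for LVM is thus the rescaling rather than the diagonal structure.

Two questions remain open. Our averaging estimate needs $f$ to be quadratic, and we do not treat general smooth terms. Also, the rule in Theorem 3.3 (c) takes differences of nearby gradients in exact arithmetic and needs a generic initial point. We do not know a rule without extra evaluations that avoids these requirements.

## A Steering by Diagonal Metrics

This section proves Lemma 2.1, Proposition 3.1, and Theorem 3.2.

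*Proof of Lemma 2.1.* Let $x'\in[x,T_\tau x]$, fix $i$, and set $c:=\nabla_if(x)$ and $t:=(T_\tau x)_i$. If $x'_i=x_i$ or $x'_i=t$, take $p_i=0$ or $p_i=\tau$, respectively.

Otherwise, assume by symmetry that $t<x'_i<x_i$. Then $x'_i$ is interior to $\operatorname{dom}g_i$, so there exists $s\in\partial g_i(x'_i)$. Since $(x_i-t)/\tau-c\in\partial g_i(t)$, monotonicity gives $c+s\ge(x_i-t)/\tau>0$. Hence $p_i:=(x_i-x'_i)/(c+s)$ belongs to $(0,\tau)$. It satisfies $x_i-p_ic=x'_i+p_is$, which is equivalent to (2). ∎

**Notation.** In the setting of Proposition 3.1, put

$$
e_k:=u_k-y,\qquad\Delta_k:=u_k-u_{k-1},\qquad\varepsilon_t:=-\tau^{-1}\langle\Delta_{t+1}\mid e_{t+1}\rangle,
$$

$$
\ell_k:=\langle\nabla f(y)\mid e_k\rangle+g(u_k)-g(y).
$$

Each coordinate of $u_k$ moves monotonically toward that of $y$ without passing it. Hence $\varepsilon_t\ge0$. Let $E:=\sum_{t=0}^{m-1}\varepsilon_t$. Summing $\|e_t\|^2=\|e_{t+1}\|^2+2\tau\varepsilon_t+\|\Delta_{t+1}\|^2$ gives

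$$
2\tau E+\sum_{k=1}^m\|\Delta_k\|^2\le\|e_0\|^2.\tag{6}
$$

**Auxiliary lemma.** The key observation is that the optimality condition of one clipped step constrains every later iterate.

**Lemma A.1.** *For $0\le t<k\le m$, we have $\langle Ae_t\mid Ae_k\rangle+\ell_k\le\varepsilon_t$.*

*Proof.* Fix $i$. On the interval between $u_{t,i}$ and $y_i$, the point $u_{t+1,i}$ minimizes

$$
s\mapsto\nabla_if(u_t)s+g_i(s)+\frac{(s-u_{t,i})^2}{2\tau}.
$$

By first-order optimality, it also minimizes on this interval the convex function

$$
\psi_i(s):=\bigl(\nabla_if(u_t)+\tau^{-1}\Delta_{t+1,i}\bigr)s+g_i(s).
$$

Since $u_{k,i}$ lies between $u_{t+1,i}$ and $y_i$, convexity gives $\psi_i(u_{k,i})\le\psi_i(y_i)$. Summing over $i$ and using $\nabla f(u_t)=\nabla f(y)+A^*Ae_t$, we obtain

$$
\langle Ae_t\mid Ae_k\rangle+\ell_k\le-\tau^{-1}\langle\Delta_{t+1}\mid e_k\rangle=\tau^{-1}\sum_i|\Delta_{t+1,i}|\,|e_{k,i}|.
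$$

The right side is at most $\varepsilon_t$, because $|e_{k,i}|\le|e_{t+1,i}|$. ∎

*Proof of Proposition 3.1.* (a) Set $S_0:=0$ and $\Theta_0:=0$. For $k\ge1$, set

$$
W_k:=\frac{k(k+1)}2,\qquad S_k:=\sum_{t=1}^kte_t,\qquad\Theta_k:=\frac{\|AS_k\|^2}{2W_k}+\sum_{t=1}^kt\ell_t.
$$

Expanding $f$ at $y$ and using the convexity of $g$ gives $F(\bar u)-F(y)\le\Theta_m/W_m$.

Since $W_k\ge W_{k-1}$ and $W_k=\sum_{t<k}t+k$, we have

$$
\Theta_k-\Theta_{k-1}\le\sum_{t=1}^{k-1}\frac{kt}{W_k}\bigl(\langle Ae_t\mid Ae_k\rangle+\ell_k\bigr)+\frac{k^2}{W_k}\Bigl(\tfrac12\|Ae_k\|^2+\ell_k\Bigr).
$$

Lemma A.1 bounds the $t$th parenthesis in the sum by $\varepsilon_t$. For the last term, it gives

$$
\tfrac12\|Ae_k\|^2+\ell_k=\langle Ae_{k-1}\mid Ae_k\rangle+\ell_k+\tfrac12\|A\Delta_k\|^2-\tfrac12\|Ae_{k-1}\|^2\le\varepsilon_{k-1}+\tfrac\beta2\|\Delta_k\|^2.
$$

All these upper bounds are nonnegative, and all the coefficients are at most 2. The sum over $t$ is therefore at most $2E$, and it is empty for $k=1$. Summing over $k$ and using (6) yields

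$$
\Theta_m\le2mE+\beta\sum_{k=1}^m\|\Delta_k\|^2\le\max\{m/\tau,\beta\}\|e_0\|^2.
$$

(b) Since $\bar u\in[u_0,u_m]$ and $u_m\in[u_0,y]$, every coordinate satisfies

$$
|u_{m,i}-\bar u_i|+|u_{m,i}-y_i|\le|u_{0,i}-y_i|.
$$

Hence $\|u_m-\bar u\|^2+\|u_m-y\|^2\le\|u_0-y\|^2$. ∎

**Proof of the theorem.**

*Proof of Theorem 3.2.* Set $s_j:=(4/5)^jM$. This sequence enters $[1,2)$ at a first index $J$, where the procedure stops. The number of iterations is at most $\sum_js_j\le5M$. All iterates and targets stay in $[x_0,y]$ by induction.

By Proposition 3.1 (b), the squared distance from the iterate to the target at the start of round $j$ is at most $2^{-j}\|x_0-y\|^2$. For $j\le J$, we also have $m_j\le M$ and $m_j(m_j+1)\ge s_j^2/2$. By Proposition 3.1 (a), the objective at the average of round $j$ thus exceeds the objective at that round's target by at most

$$
\frac{4\max\{\beta,M/\tau\}}{M^2}\Bigl(\frac{25}{32}\Bigr)^j\|x_0-y\|^2.
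$$

Each new target is either the previous target or this average. In the last round, $m_J=1$, so the average is the final iterate. Adding the bounds proves the claim, since $4\sum_{j\ge0}(25/32)^j=128/7<19$. ∎

## B The Optimal Rate

This section proves Theorem 3.3.

**Known results.** Let $y_0=x_0,y_1,y_2,\dots$ be the iterates of FISTA with stepsize $1/\beta$. Computing $y_K$ takes $K$ gradient queries, the first of which is at $x_0$. Beck & Teboulle (2009, Lemma 4.1, Theorem 4.4 and its proof) show that

$$
F(y_K)-F^\star\le\frac{2\beta R^2}{(K+1)^2},\qquad\|t_Ky_K-(t_K-1)y_{K-1}-x^\star\|\le R,\tag{7}
$$

where $t_K\ge1$ is the inertial parameter. The second inequality gives $\|y_K-x^\star\|\le R$ by induction.

**Auxiliary lemma.** Since $\nabla f$ is affine, short PG steps reveal its values at other points.

**Lemma B.1.** *Suppose that no coordinate is stationary at $x_0$, and let $K\ge1$. There is a rule of the type in Theorem 3.3 (c), with $P_n\preceq\beta^{-1}\mathrm{Id}$, such that $\|x_K-x_0\|\le R/2$ and $y_K$ can be computed from the pairs $(x_k,\nabla f(x_k))$, $k\le K$.*

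*Proof.* Set $r(x):=T_{1/\beta}x-x$. The map $T_{1/\beta}$ is nonexpansive, so $r$ is 2-Lipschitz. Coordinate $i$ is stationary exactly when $r_i(x)=0$. Since $r(x^\star)=0$,

$$
0<\delta:=\min_i|r_i(x_0)|\le2R.
$$

Let $s:=\operatorname{sign}r(x_0)$ and $\eta:=\delta/(12K\sqrt d)$. We claim that any $K$ steps

$$
x_{n+1}=x_n+\eta(2s+w_n),\qquad\|w_n\|_\infty\le1,
$$

are PG iterations. For $n\le K$, they satisfy $\|x_n-x_0\|\le3\eta K\sqrt d=\delta/4\le R/2$. Hence $s_ir_i(x_n)\ge\delta/2\ge3\eta$ for every $i$. The $i$th coordinate of each step has sign $s_i$ and size at most $3\eta$. Thus $x_{n+1}\in[x_n,T_{1/\beta}x_n]$, and Lemma 2.1 proves the claim.

Choose $w_0=0$. Then $\nabla f(x_1)-\nabla f(x_0)$ reveals $A^*As$. For $n\ge1$, the difference $\nabla f(x_{n+1})-\nabla f(x_n)$ reveals $A^*Aw_n$.

At iteration $n\in\{1,\dots,K-1\}$, the first $n$ queries of FISTA have been answered by induction, so its next query point $z$ is known. Choose $w_n:=(z-x_0)/\|z-x_0\|_\infty$, or $w_n:=0$ if $z=x_0$. This reveals $\nabla f(z)=\nabla f(x_0)+A^*A(z-x_0)$. All $K$ answers are available once $\nabla f(x_K)$ is known. ∎

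**Proof of the theorem.**

*Proof of Theorem 3.3.* In each case, we steer with $\tau=M/\beta$ and use $P_n=\beta^{-1}\mathrm{Id}$ after the procedure stops. The objective is nonincreasing from then on, and the iterates converge. It suffices to prove (5) at the stopping index, which is at most $N$.

(a) Apply Theorem 3.2 with $y=x^\star$ and $M=N/5$. The constant is $19\cdot25=475$.

(b) Compute $y_N$ beforehand, and steer toward it with $M=N/5$. Since $\|x_0-y_N\|\le2R$, Theorem 3.2 and (7) give the constant $4\cdot475+2=1902$.

(c) Apply Lemma B.1 with $K=\lfloor N/2\rfloor$. Then steer from $x_K$ toward $y_K$ with $M=N/10$, which takes at most $N/2$ further iterations. Since $\|x_K-y_K\|\le5R/2$ and $K+1>N/2$, the constant is at most $8+1900\cdot25/4<12000$. ∎

## C Lower Bounds and the Spectral Condition

This section proves Theorem 4.1 and Proposition 4.3.

**Notation.** Here we set $\Delta_n:=x_{n+1}-x_n$. The subgradient inequality for (2) and the exact expansion of $f$ give

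$$
F(x_n)-F(x_{n+1})\ge\|\Delta_n\|^2_{P_n^{-1}}-\tfrac12\|A\Delta_n\|^2,\tag{8}
$$

where coordinates with $p_{n,i}=0$ are omitted from the first norm. Under (3), the right side is at least $(1-\rho)\|\Delta_n\|^2_{P_n^{-1}}$.

*Proof of Theorem 4.1.* Dividing $F$ by $\beta$ and multiplying the metrics by $\beta$, we may assume $\beta=1$. All instances below have $F^\star=0$ and a unique solution. We write $\xi$ for the variable of the objective.

(a) Let $d=N+1$, $g=0$, $x_0=0$, and

$$
f(\xi):=\tfrac18\Bigl((\xi_1-1)^2+\sum_{i=1}^N(\xi_{i+1}-\xi_i)^2\Bigr).
$$

Then $\|A\|\le1$ and $R^2=N+1$. By induction, $x_n$ is supported on its first $n$ coordinates. At $x_N$, the $N+1$ differences in $f$ therefore sum to $-1$. The Cauchy–Schwarz inequality gives $f(x_N)\ge1/(8(N+1))$.

(b) Let $d=1$, $f=0$, $g=|\cdot|/(2\tau N)$, and $x_0=1$. Each step has length at most $1/(2N)$, so $x_N\ge1/2$.

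(c) Let $d=8N$, $v:=d^{-1/2}(1,\dots,1)$, and $\epsilon:=1/(16N)$. Take

$$
A=\mathrm{Id}-vv^*,\qquad b=0,\qquad g=\epsilon d^{-1/2}\|\cdot\|_1,\qquad x_0=v.
$$

Then $R=1$ and $F(x_0)=\epsilon$. By (8), the objective is nonincreasing. Hence $\|Ax_n\|^2\le2\epsilon$ and $\|A\Delta_n\|^2\le8\epsilon$.

Testing (3) on the coordinate vectors gives $p_{n,i}(1-1/d)\le2$. Since $\|\Delta_n\|^2=\langle v\mid\Delta_n\rangle^2+\|A\Delta_n\|^2$, (8) yields

$$
F(x_n)-F(x_{n+1})\ge\frac{1-1/d}2\langle v\mid\Delta_n\rangle^2-\frac{\|A\Delta_n\|^2}{2d}\ge\frac7{16}\langle v\mid\Delta_n\rangle^2-\frac\epsilon{2N}.
$$

Summing gives $\sum_{n<N}\langle v\mid\Delta_n\rangle^2\le4\epsilon$. Thus $|\langle v\mid x_N-x_0\rangle|\le\sqrt{4N\epsilon}=1/2$, and $F(x_N)\ge\epsilon\langle v\mid x_N\rangle\ge\epsilon/2$.

(d) Let $f(\xi):=\frac14(\xi_1-\xi_2)^2$, $g:=\epsilon\|\cdot\|_1$ with $\epsilon:=1/(8N)$, and $x_0=(2,1)$. Then $R^2=5$. Let the metric be $\operatorname{Diag}(p_1,p_2)$, and set $p:=(p_1+p_2)/2$ and $w_n:=x_{n,1}-x_{n,2}$. The updates satisfy

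$$
\Delta_{n,1}=-p_1(w_n/2+\theta_{n,1}),\qquad\Delta_{n,2}=-p_2(-w_n/2+\theta_{n,2}),\qquad|\theta_{n,i}|\le\epsilon.
$$

If $p\ge4$, then $|w_n|\ge1$ implies $|w_{n+1}|\ge p-1-2p\epsilon\ge1$. Hence $F(x_N)\ge1/4$.

If $0<p<4$, consider the weighted mean $a_n:=(p_2x_{n,1}+p_1x_{n,2})/(2p)$. It satisfies $a_0\ge1$ and

$$
|a_{n+1}-a_n|\le\epsilon p_1p_2/p\le\epsilon p\le1/(2N).
$$

Hence $F(x_N)\ge\epsilon a_N\ge1/(16N)$. The case $p=0$ is immediate.

(e) Set $k:=2N+1$, $h_j:=(1-\cos(j\pi/k))/2$ for $0\le j\le k$, and $h_*:=1/(6k\sqrt\tau)$. Take $g=0$, $b=0$, and $A^*A=\operatorname{Diag}(h_*,h_1,\dots,h_k)$. Let the squared coordinates of $x_0$ be $1/2,1/(2k),\dots,1/(2k)$, so that $R=1$. For $P_n=t_n\mathrm{Id}$,

$$
F(x_N)=\frac{q(h_*)}4+\frac1{4k}\sum_{j=1}^kq(h_j),\qquad q(h):=h\prod_{n<N}(1-t_nh)^2.
$$

If $q(h_j)\ge\tau^{-1/2}$ for some $j$, the claim follows. Otherwise, $|q|\le\tau^{-1/2}$ at $h_0,\dots,h_k$.

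Let $C_k$ be the Chebyshev polynomial of degree $k$, so that $C_k(1-2h_j)=(-1)^j$. At a negative argument, the $j$th Lagrange basis polynomial for these nodes has sign $(-1)^j$. Since $\deg q\le k$, interpolation gives

$$
|q(-1/\tau)|\le\tau^{-1/2}C_k(1+2/\tau)\le\tau^{-1/2}e^{2k/\sqrt\tau},
$$

where the last step uses $1+2/\tau\le\cosh(2/\sqrt\tau)$.

Set $S:=\sum_{n<N}t_n$. Since $(1+u)^2\ge e^u$ on $[0,1]$, we also have $|q(-1/\tau)|\ge\tau^{-1}e^{S/\tau}$. Using $\tau\le k$, we obtain

$$
S\le2k\sqrt\tau+\tfrac12\tau\log\tau\le3k\sqrt\tau.
$$

Therefore $\prod_n(1-t_nh_*)\ge1-Sh_*\ge1/2$, and $F(x_N)\ge h_*/16$, as claimed.

For the last assertion, an instance-independent choice fixes one scalar sequence $\{t_n\}$ for all one-dimensional instances. The value $F(x_N)$ above is a convex combination of the gaps of this sequence on one-dimensional instances with $R=1$. At least one of those gaps satisfies the same lower bound. ∎

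*Proof of Proposition 4.3.* Condition (3) is equivalent to $AP_nA^*\preceq2\rho\,\mathrm{Id}$. Averaging gives $AQA^*\preceq\mathrm{Id}$, and hence $A^*A\preceq Q^{-1}$. The standard PG inequality (Beck & Teboulle, 2009, Lemma 2.3), applied in the norm $\|\cdot\|_{Q^{-1}}$, then gives for every $y$

$$
F(x'_{k+1})-F(y)\le\tfrac12\bigl(\|x'_k-y\|_{Q^{-1}}^2-\|x'_{k+1}-y\|_{Q^{-1}}^2\bigr).
$$

Taking $y=x'_k$ shows that the objective is nonincreasing. Taking $y=x_N$ and summing gives $F(x'_K)-F(x_N)\le\|x_N-x_0\|^2_{Q^{-1}}/(2K)$.

Finally, the Cauchy–Schwarz inequality in each coordinate and (8) yield

$$
\|x_N-x_0\|^2_{Q^{-1}}\le2N\sum_{n<N}\|\Delta_n\|^2_{P_n^{-1}}\le\frac{2N}{1-\rho}\bigl(F(x_0)-F(x_N)\bigr).\qquad∎
$$
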